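# Steering Aligned Diffusion Models: The Price of Atom Mapping

Claude

*Autonomous unpublished manuscript*

## Abstract

Aligning a graph diffusion model with its conditioning graph makes generation much easier. We show that it can make control after training exponentially harder. For absorbing-state diffusion with any symmetry group and any positive reward, we determine, up to polynomial factors, the worst-case number of denoiser calls needed to sample the reward-tilted distribution. We then reward each bond of an $N$-atom molecule of valence at most $\Delta$ by a factor $\lambda>1$. For an aligned model, nothing improves on the exponent of rejection sampling. For a permutation equivariant model, $e^{o(N)}$ calls suffice if and only if $\lambda\le(\Delta-1)/(\Delta-2)$, a threshold that comes from bond percolation.

**Table 1: Cost of steering by $\lambda^{\#\text{bonds}}$.** Entries are worst-case numbers of denoiser calls, and $\lambda_c=(\Delta-1)/(\Delta-2)$. For carbon, $\lambda_c=3/2$.

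| Model | $\lambda\le1$ | $1<\lambda\le\lambda_c$ | $\lambda>\lambda_c$ |
|---|---|---|---|
| Aligned | $\mathrm{poly}(N)$ | $\lambda^{\Delta N/2-o(N)}$ | $\lambda^{\Delta N/2-o(N)}$ |
| Unaligned | $\mathrm{poly}(N)$ | $e^{o(N)}$ | $e^{\Theta(N)}$ |

## 1. Introduction

Laabid et al. (2024; 2025) showed that a permutation equivariant denoiser cannot copy a product molecule in one step, and repaired this by giving the denoiser an atom mapping. Their models corrupt a reactant by deleting atoms and bonds, so the absorbing state is the empty graph. One of their reasons for using diffusion is that a synthesis planner can add conditions after training. They demonstrate this with atom-economy guidance and with inpainting.

These two features interact. A fragment written into the state of an equivariant model requests a copy of that fragment *anywhere* in the molecule. Written into an aligned model, it requests the fragment *on specified atoms*. The two models may describe the same distribution over molecules and still answer different questions about it. We therefore ask: which conditions can each model honour efficiently, and does alignment lose any?

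We give four results. **1) We characterize the cost of steering for every reward** by a covering number. **2) We prove that alignment has an exponential price**, already for a reward that counts bonds. **3) We locate a sharp percolation threshold** at which the unaligned model also becomes exponentially expensive. **4) We analyze the two controls of Laabid et al.** Their guidance is cheap toward larger reactants and expensive toward smaller ones. Inpainting can cheaply require any fragment and forbid one bond, but it cannot cheaply forbid two.

## 2. Related Work

Theory for steering has mostly treated Gaussian diffusion and particular reward families. Gupta et al. (2024) and Bruna and Han (2024) prove computational hardness of posterior sampling. Bruna and Han (2024), Moitra et al. (2026) and McDonald and Bartlett (2026) realize certain tilts by transforming the inputs of the denoiser, and our prompts are the analogue for deletion noise. The closest work is Moitra et al. (2026). They sample low-rank positive-definite quadratic tilts by mixing linear tilts, and prove hardness for negative-definite ones. In the discrete setting, we show that mixing directly available tilts is optimal for *every* reward, with unconditional lower bounds. Xun and Price (2026) prove query lower bounds for sampling without a reward. Hasan et al. (2026) and Jeon et al. (2026) give steering algorithms for discrete diffusion.

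Work on alignment and canonicalization has emphasized their benefits for expressivity and training (Laabid et al., 2025; Zhou et al., 2026; Piening and Wald, 2026). We know of no earlier separation in the opposite direction for steering.

Several of our tools are classical. Rejection from a mixture follows Karp et al. (1989), with weights as in Veach and Guibas (1995). Sampling from estimated partition functions follows Jerrum et al. (1986). Our general lower bound is a randomized certificate argument in the style of Aaronson (2008). We also invert deletion noise on local statistics, as is done in lossy population recovery (Moitra and Saks, 2013).

## 3. Methods

Fix a product without nontrivial automorphisms and an atom mapping, and drop both from the notation. A reactant $x$ assigns one of $K$ labels, including the empty label $\perp$, to each of $n$ *sites*. The sites are the nodes and the unordered pairs of nodes. Let $|x|$ count the nonempty sites, and write $s\preceq x$ if $s$ arises from $x$ by emptying some sites.

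Each model has a symmetry group $G$. For an unaligned model, $G$ permutes all nodes. For an aligned model, $G$ permutes only the $d$ blank slots reserved for unmapped atoms (Laabid et al., 2024, Theorem 2). We fix a known $G$-invariant domain $\mathcal X$ of reactants. A *prior* is a $G$-invariant distribution $p$ with support $\mathcal X$, and a *reward* is a $G$-invariant function $r:\mathcal X\to(0,\infty)$. For $f\ge0$, write

$$p[f]=\sum_x p(x)f(x),\qquad p^f(x)=\frac{p(x)f(x)}{p[f]}.$$

*Steering* means sampling from $p^r$, knowing $r$ but seeing $p$ only through its denoiser.

At noise level $t$, each site is emptied independently with probability $t$. The cross-entropy optimal denoiser is therefore

$$D(s,t)_{i,v}=\frac{\sum_{x\succeq s}p(x)\,t^{|x|}\,\mathbb 1[x_i=v]}{\sum_{x\succeq s}p(x)\,t^{|x|}}.\tag{1}$$

It is defined for $t\in(0,1]$ and for every $s$ that lies below some element of $\mathcal X$. One call returns all entries of $D(s,t)$. A denoiser is *$\varepsilon$-accurate* if every entry, on every input, is within a factor $e^{\varepsilon}$ of (1). Masked diffusion is the special case in which no element of $\mathcal X$ has an empty site.

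A *prompt* $z=(s,t,F)$ consists of a partial graph, a noise level, and a set $F$ of at most one site. Its likelihood and symmetrized likelihood are

$$\ell_z(x)=\mathbb 1[s\preceq x]\;t^{|x|}\;\mathbb 1[x_i=\perp\text{ for }i\in F],\qquad \bar\ell_z(x)=\frac1{|G|}\sum_{\sigma\in G}\ell_z(\sigma x).$$

We discard prompts whose likelihood vanishes on all of $\mathcal X$. When $F$ is empty, $p^{\ell_z}$ is the law obtained by starting the reverse process from $s$ at noise level $t$. One forbidden site is allowed because the network reports the probability of $\perp$ at each site. Every prompt law $p^{\bar\ell_z}$ can be sampled with polynomially many calls (App. A).

### 3.1. Theoretical results on steering

The *cover number* $\kappa(r)$ is the least integer $\kappa$ such that, for every prior $p$, some prompts $z_1,\dots,z_\kappa$ satisfy

$$p^r\le p^{\bar\ell_{z_1}}+\dots+p^{\bar\ell_{z_\kappa}}\quad\text{pointwise}.\tag{2}$$

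The prompts may repeat and may depend on $p$. Our first result says that this number is the cost of steering.

**Theorem 1.** *(Steering costs the cover number) There is an absolute constant $C$ such that the following hold for all $\mathcal X$, $G$ and $r$.*

*(a) Let $0<\delta\le1/2$ and $\varepsilon\le(\delta/nK)^C$. There is an algorithm that, for every prior and every $\varepsilon$-accurate denoiser, samples $p^r$ within total variation distance $\delta$ using at most $\kappa(r)\,(nK/\delta)^C$ calls.*

*(b) Let $0<\varepsilon\le1$. Suppose an algorithm makes at most $Q$ calls and samples $p^r$ within total variation distance $1/10$, for every prior and every $\varepsilon$-accurate denoiser. Then $Q\ge\varepsilon\,(\kappa(r)-2)/(nK)^C$.*

The proof is in App. B.2 and App. B.3. The difficulty in (a) is that a good cover depends on the unknown prior. We find one in $O(n\log K)$ rounds, each of which covers half of the graphs still uncovered.

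Part (b) applies to arbitrary adaptive algorithms, including particle methods and tree search. It also applies to algorithms that read input gradients of the denoiser, since a denoiser can be made locally constant around each one-hot input.

### 3.2. The price of alignment

Fix $\Delta\ge3$, and let $N\to\infty$ through even integers. Let $\mathcal X$ consist of all graphs of maximum degree at most $\Delta$ on $N$ atoms, with one atom type and one bond type. Let $b(x)$ be the number of bonds, and take $r=\lambda^{b(x)}$ for a fixed $\lambda>0$.

Write $\kappa_{\rm al}$ for the cover number when all atoms are mapped, so that $G$ is trivial. Write $\kappa_{\rm un}$ for the cover number when $G=S_N$. The unaligned model learns the symmetrization of the aligned model's prior, so both have the same target distribution over molecules.

**Theorem 2.** *(Alignment has an exponential price) Let $\lambda_c=(\Delta-1)/(\Delta-2)$.*

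*(a) If $\lambda\le1$, then $\kappa_{\rm al}=\kappa_{\rm un}=1$.*

*(b) If $\lambda>1$, then $\kappa_{\rm al}=\lambda^{\Delta N/2-o(N)}$.*

*(c) If $1<\lambda\le\lambda_c$, then $\kappa_{\rm un}=e^{o(N)}$.*

*(d) If $\lambda>\lambda_c$, then $\kappa_{\rm un}\ge e^{cN}$ for some $c=c(\lambda,\Delta)>0$ and all large $N$.*

The proof is in App. B.4–B.6. Together with Theorem 1, it gives Table 1 for any sufficiently small inverse-polynomial $\varepsilon$.

Informally, fewer bonds are free, because reporting the noise level $\lambda t$ in place of $t$ tilts (1) by $\lambda^{|x|}$. For more bonds, consider the identity

$$\lambda^{b(x)}=\sum_{s\subseteq x}(\lambda-1)^{b(s)}.\tag{3}$$

It writes the reward as a mixture of prompts. After normalization, the term for $s$ is the probability of obtaining $s$ when each bond of $x$ is kept with probability $1-1/\lambda$. An aligned model must guess where these bonds lie, while an unaligned model needs only their shape. Below the percolation threshold the shape consists of small pieces, and there are few such shapes. Above it the shape has linearly many independent cycles and cannot be guessed. Part (d) shows that no other choice of prompts avoids this obstruction.

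The separation has two robustness properties, both proved in App. B.4. First, the aligned lower bound holds even if the algorithm only has to output the *number* of bonds, so it does not come from having to output an atom mapping. Second, the separation survives when reactions can only break bonds of a fixed connected product. In that case $\kappa_{\rm al}\ge e^{cN}$ for every $\lambda>1$, and (c) still holds.

## 4. Applications

We now consider an aligned model with $d\ge2$ blank slots, of which $a(x)$ are occupied. The atom-economy reward of Laabid et al. (2024, App. D.1), evaluated on clean graphs, is

$$r_\gamma(x)=\operatorname{sigmoid}\big(2-4a(x)/d\big)^{\gamma}.$$

Positive $\gamma$ favours small reactants. For inpainting, let $s$ be a fragment and $F$ a set of sites, both on the mapped atoms. For $\lambda>1$, define

$$r_{s,F}(x)=1+(\lambda-1)\,\mathbb 1[s\preceq x,\ x_i=\perp\text{ for all }i\in F].$$

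**Theorem 3.** *(Atom economy and inpainting) Assume that $\mathcal X$ contains every graph obtained from the product by deleting bonds and filling blank slots with unbonded atoms.*

*(a) If $\gamma\le0$, then $\kappa(r_\gamma)\le(d+1)^K+9$, uniformly in $\gamma$.*

*(b) If $\gamma>0$ and the product has at least $2\lceil(9\gamma+1)d\rceil$ bonds, then*
$$\frac{e^{(2-4/d)\gamma}}{2d}\le\kappa(r_\gamma)\le\lceil e^{2\gamma}\rceil.$$

*(c) If $|F|\le1$, then $\kappa(r_{s,F})\le2$ for every $s$ and $\lambda$.*

*(d) If $s$ is empty, $F$ consists of two bonds of the product, and the product has at least $2\lceil2\log_2\lambda\rceil+2$ bonds, then $\lambda/4\le\kappa(r_{s,F})\le\lceil\lambda\rceil$.*

The proof is in App. C. The upper bounds in (b) and (d) are those of plain rejection sampling. Part (a) uses the symmetry that alignment leaves on the blank slots.

The expensive direction in (b) is the one a planner wants, but there is a remedy. Counting atoms *and* bonds gives the reward $t^{|x|}$ with $t<1$, which is a single prompt. For molecules,
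$$|x|=2\,\#\text{atoms}+\#\text{rings}-\#\text{components}.$$
Suppose $\#\text{rings}-\#\text{components}$ stays in an interval of length $c$ on the domain. Then for $\mu<1$, Lemma 3 with $t=\sqrt\mu$ gives $\kappa(\mu^{a(x)})\le1+\mu^{-c/2}$, independently of $d$.

### 4.1. Conclusion

The symmetry that prevents an equivariant denoiser from copying a graph also lets one call examine all placements of a fragment. Alignment gives this up, and the loss can be exponential.

Our results are worst case over priors, and they count denoiser calls rather than running time. The upper bounds assume uniform accuracy, including on rare inputs and at very small noise levels. This may be harder to attain for an unaligned network. The lower bounds allow a small denoiser error and do not apply to exact arithmetic. We have not determined the exponent of $\kappa_{\rm un}$ above $\lambda_c$.

# Appendices

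App. A shows how to evaluate and sample prompts. App. B proves Theorems 1 and 2, and App. C proves Theorem 3. Throughout, we use that $p[\bar\ell_z]=p[\ell_z]$ for every invariant measure $p$.

## A. Details on Sampling with Prompts

Fix an element $x^\circ$ of $\mathcal X$ that is maximal for $\preceq$.

**Lemma 1.** *(Prompt masses) For any prompt $z$, at most $2n+1$ calls give $p[\ell_z]/p(x^\circ)$ within a factor $e^{(2n+1)\varepsilon}$.*

*Proof.* Let $Z(s,t)$ be the denominator of (1). If $s'$ fills the empty site $i$ of $s$ with $v\ne\perp$, then $D(s,t)_{i,v}=Z(s',t)/Z(s,t)$. Telescoping from the empty graph to $s$, and from the empty graph to $x^\circ$, gives $Z(s,t)/Z(x^\circ,t)$. By maximality, $Z(x^\circ,t)=p(x^\circ)t^{|x^\circ|}$. If $F=\{i\}$, multiply also by $D(s,t)_{i,\perp}$. ∎

**Lemma 2.** *(Prompt laws) Let $0<\beta\le\xi\le1/2$ and $L=\ln(2n/\beta)$. There is $P=\mathrm{poly}(n,K,L,1/\xi)$ such that, if $\varepsilon\le1/P$, then for any prompt $z$ at most $P$ calls give a sample whose law $\hat\mu$ satisfies*

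$$(1-\xi)\,p^{\bar\ell_z}\le\hat\mu\le(1+\xi)\,p^{\bar\ell_z}+\mathrm{err},\tag{4}$$

*where $\mathrm{err}$ is a nonnegative measure of total mass at most $\beta$.*

*Proof.* It suffices to prove (4) for $\mu=p^{\ell_z}$, and then apply a uniform element of $G$. Let $z=(s,t,F)$, and set
$$\eta=\frac{\xi}{40n^2L},\qquad T=\lceil L/\eta\rceil,\qquad u_k=(1-\eta)^k.$$
Then $Tn^2\eta^2\le\xi/20$ and $nu_T\le\beta/2$.

**An ideal process.** Draw $X\sim\mu$ and start at $S_0=s$. In each of $T$ steps, reveal each unrevealed nonempty site of $X$ independently with probability $\eta$. Given the history up to $S_k$, the law of $X$ is proportional to $\mu(x)\mathbb 1[S_k\preceq x]u_k^{|x|}$. Hence the conditional probability of $S_{k+1}=s'$, for $s'\succeq S_k$, is proportional to

$$\Big(\frac\eta{1-\eta}\Big)^{|s'|-|S_k|}\;p\big[\ell_{(s',\,tu_{k+1},\,F)}\big].$$

**The sampler.** At each step, consider only the at most $nK$ choices of $s'$ that add at most one site. Estimate their weights by Lemma 1, normalize, and sample. Output $S_T$.

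**Comparison.** Call a path *simple* if each step adds at most one site. Given $X$ and the past, an ideal step adds two or more sites with probability at most $n^2\eta^2$. Take $\varepsilon$ so small that $2T(2n+1)\varepsilon\le\xi/20$. On every simple path, the ratio of the sampler's probability to the ideal probability then lies between $e^{-\xi/20}$ and $e^{\xi/20}(1-n^2\eta^2)^{-T}\le1+\xi$.

Given $X=x$, the ideal path is simple and ends at $x$ with probability at least $1-\xi/20-\beta/2$. This gives the lower bound in (4). The upper bound holds with $\mathrm{err}(y)=(1+\xi)\Pr(S_T=y\ne X)$, computed in the ideal process. Its total mass is at most $(1+\xi)nu_T\le\beta$. ∎

## B. Theoretical Results on Steering

For a prior $p$, define the $G$-invariant function

$$\rho_z(x)=\frac{p^{\bar\ell_z}(x)}{p^r(x)}=\frac{\bar\ell_z(x)\,p[r]}{r(x)\,p[\ell_z]}.$$

Condition (2) says that $\sum_j\rho_{z_j}\ge1$ everywhere. Any single orbit can be covered by two prompts. Indeed, $p^{\ell_{(x,t,\emptyset)}}(x)\to1$ as $t\to0$, so for small $t$ the symmetrized prompt law dominates half the uniform law on the orbit of $x$. In particular, $\kappa(r)\le2K^n$.

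### B.1. Two Bounds on the Cover Number

**Lemma 3.** *(Envelopes) If $g=\sum_{j=1}^m w_j\bar\ell_{z_j}$ with $w_j\ge0$ and $r\le g\le\Lambda r$, then $\kappa(r)\le m+\Lambda$.*

*Proof.* We have $p^r\le\sum_j(w_jp[\ell_{z_j}]/p[r])\,p^{\bar\ell_{z_j}}$, and the coefficients sum to $p[g]/p[r]\le\Lambda$. Round each coefficient up to an integer and repeat its prompt that many times. ∎

Similarly, repeating the prompt $(\text{empty},1,\emptyset)$ gives $\kappa(r)\le\lceil\max r/\min r\rceil$.

**Lemma 4.** *(Decoys) Let $\nu$ and $\pi$ be invariant distributions on $\mathcal X$, not necessarily of full support. Suppose every prompt $z$ satisfies at least one of*

$$\text{(i)}\ \ \nu(\bar\ell_z>0)\le1/\Lambda,\qquad\qquad\text{(ii)}\ \ \pi[\ell_z/r]\ge\Lambda\,\nu[\ell_z/r].$$

*Then $\kappa(r)\ge\Lambda$.*

*Proof.* Let $\pi_\tau=(1-\tau)\pi+\tau\,\mathrm{Unif}(\mathcal X)$, and take the prior $p\propto\pi_\tau/r$. Then $\rho_z=(\bar\ell_z/r)/\pi_\tau[\ell_z/r]$. Either alternative gives

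$$\nu[\min(1,\rho_z)]\le\frac1{(1-\tau)\Lambda}.\tag{5}$$

A cover satisfies $\sum_j\min(1,\rho_{z_j})\ge1$ everywhere. Average over $\nu$ and let $\tau\to0$. ∎

### B.2. Proof of the Lower Bound in Theorem 1

Fix any prior $p$. We turn the algorithm into a cover for $p$.

For an orbit $O$ with uniform law $u_O$, define the prior

$$p_O\ \propto\ p+\frac{p[r]}{r(O)}\,u_O.$$

Its target is $p_O^r=(p^r+u_O)/2$. Before normalization, the added mass multiplies each $p[\ell_z]$ by $1+\rho_z(O)$.

Each nonzero entry of $D(s,t)$ is a ratio of two prompt masses, and one call involves at most $nK+1$ prompts. Say that the call *notices* $O$ if one of these prompts has $\rho_z(O)>\varepsilon$. If it does not, the exact answer for $p$ is $\varepsilon$-accurate for $p_O$. We thus obtain an $\varepsilon$-accurate denoiser for $p_O$ by answering as for $p$ on calls that do not notice $O$, and exactly on the others. This denoiser is $G$-equivariant.

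Run the algorithm with the same randomness on this denoiser and on the exact denoiser of $p$. The two runs agree until a call notices $O$. If $p^r(O)\le1/2$, the two targets are at distance at least $1/4$. So the run on $p$ notices $O$ with probability at least $1/4-2/10=1/20$.

Take $R=\lceil20n\ln K\rceil+1$ independent runs on $p$. Since $K^n(19/20)^R<1$, with positive probability they notice every such orbit. List all prompts involved in these runs, each $\lceil1/\varepsilon\rceil$ times. This list covers every orbit with $p^r(O)\le1/2$. At most one orbit remains, and two more prompts cover it. Hence

$$\kappa(r)\le2+RQ(nK+1)\lceil1/\varepsilon\rceil,$$

which proves Theorem 1(b). ∎

### B.3. Proof of the Upper Bound in Theorem 1

Write $\kappa=\kappa(r)$. An *envelope* is a list $f=(f_1,\dots,f_\kappa)$ of positive multiples of symmetrized likelihoods with $\sum_jf_j\ge r$. Its *shares* are $\omega_j(x)=f_j(x)/\sum_lf_l(x)$, which sum to one at each $x$.

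The next lemma removes the dependence of the cover on the prior, on average over any chosen distribution of graphs.

**Lemma 5.** *(A random envelope for all priors) For every distribution $\nu$ on $\mathcal X$, there is a finitely supported random envelope $f$ such that every prior $p$ satisfies*

$$\mathbb E_f\,\mathbb E_{x\sim\nu}\sum_j\omega_j(x)\,p[f_j]\le2\,p[r].$$

*Proof.* For an envelope $f$, let $H_f=\sum_j\nu[\omega_j]\,f_j$. It suffices to find a convex combination of the functions $H_f$ that lies below $2r$.

For any prior $p$, a cover (2) gives the envelope $f_j=\bar\ell_{z_j}\,p[r]/p[\ell_{z_j}]$. This envelope has $p[f_j]=p[r]$ for all $j$, and hence $p[H_f]=p[r]$.

Suppose the convex hull of the $H_f$ misses the open convex set $\{H:H<2r\text{ pointwise}\}$, within the finite-dimensional space of invariant functions. Separation gives an invariant probability vector $p_0$ with $p_0[H_f]\ge2p_0[r]$ for all $f$. Apply the previous paragraph to $p=(1-\tau)p_0+\tau\,\mathrm{Unif}(\mathcal X)$. We get $p[r]\ge2(1-\tau)p_0[r]$, which is false for small $\tau$. ∎

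**Finding a cover.** Rescale $p$ so that $p(x^\circ)=1$. This changes neither the tilted laws nor Lemma 5. Start with $U=\mathcal X$, and repeat the following round until $U$ is empty.

1. Draw an envelope from Lemma 5, with $\nu$ uniform on $U$. Let $z_1,\dots,z_\kappa$ be its prompts.
2. Use Lemma 1 to get estimates $\hat Z_j$ of $p[\ell_{z_j}]$. For our $\varepsilon$, these are accurate within a factor 2.
3. Put $h=\sum_j\bar\ell_{z_j}/\hat Z_j$. Let $W$ consist of the $\lceil|U|/2\rceil$ points of $U$ with the smallest values of $r/h$, and let $w=\max_W r/h$.
4. Record the function $wh$, and remove $W$ from $U$.

There are at most $R=n\log_2K+1$ rounds. The sum $g$ of the recorded functions satisfies $g\ge r$ everywhere.

In each round, $\sum_jf_j\ge r$ and Jensen's inequality give

$$\frac{h(x)}{r(x)}\ge\frac12\sum_j\frac{f_j(x)}{r(x)\,p[f_j]}\ge\frac12\sum_j\frac{\omega_j(x)}{p[f_j]}\ge\frac1{2\sum_j\omega_j(x)\,p[f_j]}.$$

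By Lemma 5, $\mathbb E\,\nu[r/h]\le4p[r]$, conditionally on the earlier rounds. At least half the points of $U$ have $r/h\ge w$, so $\mathbb E\,w\le8p[r]$. Also $p[h]\le2\kappa$. Therefore $\mathbb E\,p[g]\le16\kappa R\,p[r]$. By Markov's inequality, with probability at least $1-\delta/4$,

$$p[g]\le\Lambda\,p[r],\qquad\Lambda=64\kappa R/\delta.\tag{6}$$

**Rejection sampling.** Each term $w\bar\ell_{z_j}/\hat Z_j$ of $g$ has mass within a factor $e^{(2n+1)\varepsilon}$ of its coefficient $w$. Choose a term with probability proportional to $w$, and sample its prompt by Lemma 2. For small enough $\varepsilon$, the proposal satisfies (4) with $p^g$ in place of $p^{\bar\ell_z}$ and $2\xi$ in place of $\xi$. Accept a proposal $x$ with probability $r(x)/g(x)$, and reject it if $x\notin\mathcal X$.

Put $A=p[r]/p[g]$, so that $A\ge1/\Lambda$ under (6). The measure of accepted outputs in one trial lies between $(1-2\xi)A\,p^r$ and $(1+2\xi)A\,p^r+\mathrm{err}$. So an accepted sample is within distance $O(\xi+\beta\Lambda)$ of $p^r$. For $\xi\le1/4$, each trial succeeds with probability at least $1/(2\Lambda)$.

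Take $\xi=c\delta$ and $\beta=c\delta/\Lambda$ for a small constant $c$, and stop after $O(\Lambda\ln(1/\delta))$ trials. The total error is at most $\delta$. Since $\kappa\le2K^n$, the quantity $\ln(1/\beta)$ is polynomial in $n$, $K$ and $1/\delta$. The bounds on $\varepsilon$ and on the number of calls follow. ∎

### B.4. Proof of Theorem 2(a, b) and of Its Robustness

In App. B.4–B.6 all nodes are occupied, so we identify graphs and prompt fragments with their edge sets. The factor $t^{|x|}$ becomes $t^{b(x)}$ up to a constant. Put $M=\Delta N/2$. Part (a) holds because $r$ is proportional to the likelihood of the prompt $(\emptyset,\lambda,\emptyset)$.

We use two standard results.

* **Girth** (Bollobás, 1980). For fixed $\Delta$ and $k\ge1$, a uniform pairing of $\Delta N$ half-edges, $\Delta$ at each vertex, has no cycle of length at most $2k$ with probability bounded away from zero as $N\to\infty$. Conditioned on this, it gives a uniform $\Delta$-regular graph $H$ of girth greater than $2k$.
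* **Bounded differences** (McDiarmid, 1989). Suppose a function of $M$ independent variables changes by at most $L$ when one variable changes. Then it deviates from its mean by more than $u$ with probability at most $2e^{-2u^2/(ML^2)}$.

For a fixed graph $s$ with $m\le M$ edges, the pairing model gives

$$\Pr(s\subseteq H)\le\frac{C_k\,\Delta^{2m}}{(2M-1)(2M-3)\cdots(2M-2m+1)}\le C_k\Big(\frac{2e\Delta}N\Big)^m,\tag{7}$$

where $C_k$ depends only on $k$ and $\Delta$. The last step holds because the denominator is at least $M(M-1)\cdots(M-m+1)\ge(M/e)^m$.

**Proof of (b).** Rejection sampling gives $\kappa_{\rm al}\le\lceil\lambda^M\rceil$. For the lower bound, let $\nu$ be the law of $H$, with $k=1$. To draw from $\pi$, draw $H$, choose a size uniformly from $\{0,\dots,M\}$, and keep a uniform subset of the edges of that size.

Consider a prompt $(s,t,F)$ with $m$ edges. If $m\ge N/\sqrt{\ln N}$, then (7) gives $\nu(\ell_z>0)\le e^{-\omega(N)}$. Otherwise, keeping only the contribution of $x=s$ to $\pi[\ell_z/r]$, we have

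$$\pi[\ell_z/r]\ge\frac{\Pr(s\subseteq H)\,(t/\lambda)^m}{(M+1)\binom Mm},\qquad\nu[\ell_z/r]\le\Pr(s\subseteq H)\,t^m\lambda^{-M}.$$

Since $(M+1)\binom Mm\lambda^m=e^{o(N)}$ uniformly in this range, Lemma 4 applies with $\Lambda=\lambda^{M-o(N)}$. ∎

**Outputting only the number of bonds.** Take the prior from Lemma 4 with $\tau=1/10$. Its target has $M$ bonds with probability at most $1/(M+1)+1/10$. After planting $H$ as in App. B.2, that probability is at least $1/2$. So an algorithm that samples the bond count within distance $1/10$ must notice each $H$ with probability at least $1/10$, for large $N$. By (5), a run of $Q$ calls notices a random $H\sim\nu$ with probability $O(QnK/(\varepsilon\Lambda))$. Hence $Q\ge\varepsilon\lambda^{M-o(N)}$.

**Reactions that only break bonds.** Let $\mathcal X$ consist of the spanning subgraphs of a connected product with $B\ge N-1$ bonds and maximum degree at most $\Delta$. Let $\nu$ be uniform on $\mathcal X$. Define $\eta>0$ by $1/(1+\lambda)=1/2-3\eta$, and let $\mathcal E=\{b(x)\le(1/2-\eta)B\}$. Then $\nu(\mathcal E)\le2e^{-2\eta^2B}$. Put $\pi=\nu(\cdot\mid\mathcal E)$.

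A prompt with at least $\eta B$ bonds has $\nu(\ell_z>0)\le2^{-\eta B}$. For any other prompt, reweight $\nu$ by $\ell_z/r$. The unprompted bonds remain independent, and each is present with probability at most $1/(1+\lambda)$. So $\mathcal E$ has reweighted probability at least $1/2$ for large $N$. That is, $\pi[\ell_z/r]\ge\nu[\ell_z/r]/(2\nu(\mathcal E))$. Lemma 4 gives $\kappa_{\rm al}\ge e^{cN}$.

The envelope constructed next restricts to every invariant subdomain. So (c) also holds on the relabelings of these subgraphs.

### B.5. Proof of Theorem 2(c): At or Below the Threshold

Write $x_q$ for the random subgraph that keeps each edge of $x$ independently with probability $q$. On the infinite $\Delta$-regular tree, the cluster of the root is almost surely finite if and only if $q\le1/(\Delta-1)$ (Lyons and Peres, 2016, Ch. 5).

Put $q=1-1/\lambda$, so that $q\le1/(\Delta-1)\le1/2$. Let $\theta_k$ be the probability that the root cluster has more than $k$ vertices. Then $\theta_k\to0$. Fix $k$ with $\theta_k\le1/4$, and call a graph *small* if all its components have at most $k$ vertices. Truncate (3) to

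$$g(x)=\sum_{s\subseteq x,\ s\text{ small}}(\lambda-1)^{b(s)}=r(x)\,\Pr(x_q\text{ is small}).$$

The terms in one isomorphism class sum to a multiple of $\bar\ell_{(s,1,\emptyset)}$. A class is determined by the number of components of each type. So there are at most $(N+1)^{c_k}$ classes, with $c_k$ independent of $N$.

We now bound $\Pr(x_q\text{ is small})$ from below. In a graph of maximum degree at most $\Delta$, the size of each cluster is stochastically dominated by that of the root cluster in the tree. So the expected number of edges of $x_q$ in components with more than $k$ vertices is at most $\theta_kM$. With probability at least $1/2$, there are at most $2\theta_kM$ such edges.

On this event, delete those edges. The result is small, and its probability is at least that of the original outcome because $q\le1/2$. Each result has at most
$$\sum_{i\le2\theta_kM}\binom Mi\le e^{\mathsf h(2\theta_k)M}$$
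preimages, where $\mathsf h$ is the binary entropy in nats. Hence $\Pr(x_q\text{ is small})\ge\frac12e^{-\mathsf h(2\theta_k)M}$.

Lemma 3, applied to a multiple of $g$, gives

$$\kappa_{\rm un}\le(N+1)^{c_k}+2e^{\mathsf h(2\theta_k)M}.$$

Let $N\to\infty$, and then $k\to\infty$. ∎

### B.6. Proof of Theorem 2(d): Above the Threshold

Since $\lambda>\lambda_c$, we can fix $\alpha<1$ with $q_0:=\alpha(1-1/\lambda)>1/(\Delta-1)$. For a graph $s$, let $C_s(v)$ be the component of $v$, and define

$$\psi(s)=\sum_v\Big(\frac{\deg_s(v)}2-1\Big)\,\mathbb 1\big[|C_s(v)|>k\big].$$

This is the number of edges minus the number of vertices in the components with more than $k$ vertices. We will show that prompts with large $\psi$ cannot be guessed, and that prompts with small $\psi$ are drawn to decoys.

**Step 1: Supercritical percolation has large $\psi$.** We claim that $k$ and $\zeta>0$ can be chosen so that

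$$\mathbb E\,\psi(H_q)\ge2\zeta N\tag{8}$$

for all $q\in[q_0,1]$ and all $\Delta$-regular graphs $H$ of girth greater than $2k$.

The term of $v$ depends only on edges with an endpoint within distance $k-1$ of $v$. Its mean can therefore be computed on the tree. Let $y=y(q)$ be the probability that a given edge at the root is kept and leads to an infinite branch. On $[q_0,1]$, the function $y$ is positive, continuous and nondecreasing, and it satisfies
$$y=q\big(1-(1-y)^{\Delta-1}\big).$$

Let $I\sim\mathrm{Bin}(\Delta,y)$ count the infinite branches at the root. The expected number of kept root edges that lead to finite branches, counted on the event $I\ge1$, is
$$\Delta(q-y)\big(1-(1-y)^{\Delta-1}\big)=\Delta y(1-y)^{\Delta-1}=\Pr(I=1).$$
Consequently,

$$\mathbb E\Big[\Big(\frac{\deg}2-1\Big)\mathbb 1[I\ge1]\Big]=\frac{\mathbb EI+\Pr(I=1)-2\Pr(I\ge1)}2=\frac{\mathbb E(I-2)^+}2\ge\frac{y(q_0)^\Delta}2.$$

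The probability that the root cluster has more than $k$ vertices is a polynomial in $q$. As $k$ grows, it decreases to the continuous function $1-(1-y)^\Delta$. By Dini's theorem, the convergence is uniform on $[q_0,1]$. This proves (8) for large $k$, with $\zeta=y(q_0)^\Delta/8$.

Fix this $k$. Let $H$ be a uniform $\Delta$-regular graph of girth greater than $2k$, let $X=H_\alpha$, and let $\nu$ be the law of $X$.

**Step 2: Prompts with large $\psi$.** Suppose $z=(s,t,F)$ has $\psi(s)\ge\zeta N$. The large components of $s$ form a graph with $v$ vertices and $m$ edges, where $v+\zeta N\le m\le M$. A union bound over its placements, together with (7), gives

$$\nu(\bar\ell_z>0)\le N^v\,C_k(2e\Delta/N)^m\le C_k(2e\Delta)^MN^{-\zeta N}=e^{-\omega(N)}.$$

**Step 3: The decoy.** Given $H$, encode each $x\subseteq H$ by the variables $c_i=\mathbb 1[i\notin x]$, one for each edge $i$ of $H$. Then $\psi$ is a multilinear polynomial in these variables. Write
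$$\psi=\Psi_0+\dots+\Psi_J,$$
where $\Psi_j$ is homogeneous of degree $j$ and depends on $H$.

Each vertex contributes a copy of the same function of boundedly many variables, and each variable occurs in boundedly many contributions. So $J$ depends only on $k$ and $\Delta$. For the same reason, changing one edge changes each $\Psi_j$ by at most a constant $L=L(k,\Delta)$.

Suppose $x$ contains $s\subseteq H$ and omits each other edge of $H$ independently with probability $w$. Then each $c_i(x)$ equals $c_i(s)$ times an independent Bernoulli($w$) variable, so

$$\mathbb E\,\Psi_j(x)=w^j\,\Psi_j(s).\tag{9}$$

In particular, $\mathbb E\,\Psi_j(H_q)=(1-q)^j\Psi_j(\emptyset)$. Put $\eta=\zeta(1-\alpha)^J/(2J+2)$, and define the event

$$\mathcal E=\big\{(H,X):\ |\Psi_j(X)-(1-\alpha)^j\Psi_j(\emptyset)|>\eta N\text{ for some }j\big\}.$$

By bounded differences, $\Pr(\mathcal E)\le e^{-c'N}$ for some $c'>0$ and all large $N$. Let $\pi$ be the law of $X$ given $\mathcal E$. It is $S_N$-invariant. Step 4, applied to the empty prompt, also shows that $\Pr(\mathcal E)>0$.

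**Step 4: Prompts with small $\psi$.** Let $z=(s,t,F)$ have $\psi(s)<\zeta N$, and fix $H\supseteq s$. Reweight the law of $X$ given $H$ by $\ell_z/r$. Under the new law, the edges of $s$ are present and the site in $F$, if any, is absent. Every other edge of $H$ is absent independently with probability

$$w=\frac{1-\alpha}{1-\alpha+\alpha t/\lambda}\ge1-\alpha.$$

The forbidden site shifts each mean in (9) by at most $L$. By bounded differences, for large $N$ and uniformly in $z$ and $H$, with reweighted probability at least $1/2$ we have

$$|\Psi_j(X)-w^j\Psi_j(s)|\le\eta N\quad\text{for all }j.\tag{10}$$

We claim that (10) implies $\mathcal E$. Otherwise,
$$|w^j\Psi_j(s)-(1-\alpha)^j\Psi_j(\emptyset)|\le2\eta N\quad\text{for all }j.$$
Observe that $(1-\alpha)/w=1-q$ for $q=\alpha(1-t/\lambda)$, and that $q\in[q_0,1]$ because $t\le1$. Dividing by $w^j\ge(1-\alpha)^J$ and summing over $j$ gives

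$$\big|\psi(s)-\mathbb E\,\psi(H_q)\big|\le2\eta(J+1)(1-\alpha)^{-J}N=\zeta N.$$

This contradicts (8) and $\psi(s)<\zeta N$, so the claim holds.

Graphs $H$ that do not contain $s$ contribute nothing to $\ell_z$. Averaging over $H$ therefore gives

$$\pi[\ell_z/r]=\frac{\mathbb E\big[\mathbb 1_{\mathcal E}\,\ell_z(X)/r(X)\big]}{\Pr(\mathcal E)}\ge\frac{e^{c'N}}2\,\nu[\ell_z/r].$$

Steps 2 and 4 verify the two alternatives of Lemma 4, with $\Lambda=e^{c'N}/2$. ∎

## C. Proofs for Atom Economy and Inpainting

**Proof of Theorem 3(a).** We have $r_\gamma=(1+e^{-2}e^{4a/d})^{|\gamma|}$. Let $g$ be the same expression with exponent $\lceil|\gamma|\rceil$. Then $r_\gamma\le g\le(1+e^2)r_\gamma\le9r_\gamma$.

By the binomial theorem, $g$ is a nonnegative combination of functions $\mu^{a}$ with $\mu\ge1$. Each of these expands as $\sum_m(\mu-1)^m\binom am$. Moreover,
$$\binom{a(x)}m=\sum_s\mathbb 1[s\preceq x],$$
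where $s$ ranges over all ways to fill $m$ blank slots and no other site. The $G$-orbit of $s$ is determined by its multiset of atom types, and there are at most $(d+1)^K$ multisets in total. Lemma 3 finishes the proof. ∎

**Proof of Theorem 3(b).** The upper bound follows from $\operatorname{sigmoid}(2)/\operatorname{sigmoid}(-2)=e^2$. For the lower bound, put $B=\lceil(9\gamma+1)d\rceil$. Select $2B$ bonds of the product and delete the rest.

* Under $\nu$, no blank slot is filled, and a uniform set of $B$ selected bonds is kept.
* Under $\pi$, a uniform set of $d-1$ slots is filled with one fixed atom type. Independently, a uniform set of $B-d+1$ selected bonds is kept.

All these graphs have the same size, so the factor $t^{|x|}$ is the same on both supports.

We need only consider prompts with $\nu[\ell_z]>0$. Such a prompt fills no blank slot and requires some number $m$ of selected bonds. If $m\ge3\gamma$, then $\nu(\bar\ell_z>0)\le2^{-m}\le e^{-2\gamma}$. Otherwise $B-m\ge2md$, and

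$$\frac{\pi(s\preceq x)}{\nu(s\preceq x)}=\prod_{i=0}^{m-1}\frac{B-d+1-i}{B-i}\ge1-\frac{md}{B-m}\ge\frac12.$$

Forbidding a blank slot multiplies this ratio by $1/d$, and forbidding any other site does not decrease it.

The function $\ln\operatorname{sigmoid}$ is 1-Lipschitz. So the reward on the support of $\nu$ is at least $e^{(2-4/d)\gamma}$ times the reward on the support of $\pi$. Lemma 4 applies with $\Lambda=e^{(2-4/d)\gamma}/(2d)$. ∎

**Proof of Theorem 3(c).** If the inpainting condition is unsatisfiable on $\mathcal X$, the reward is constant. Otherwise, $r_{s,F}=1+(\lambda-1)\ell_{(s,1,F)}$. This likelihood is $G$-invariant, because its sites lie on mapped atoms. Hence the target is a convex combination of two prompt laws, and their sum dominates it. ∎

**Proof of Theorem 3(d).** The upper bound is that of rejection sampling. Put $B=\lceil2\log_2\lambda\rceil$. Select $2B$ bonds outside $F$, delete all other bonds outside $F$, and leave the blank slots empty.

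* Under $\nu$, both bonds of $F$ are deleted, and a uniform set of $B$ selected bonds is kept.
* Under $\pi$, one uniformly chosen bond of $F$ is kept, together with an independent uniform set of $B-1$ selected bonds.

Again all sizes agree. A prompt with $\nu[\ell_z]>0$ requires some number $m$ of selected bonds and no other bond. If $m\ge\log_2\lambda$, then $\nu(\bar\ell_z>0)\le1/\lambda$. Otherwise,
$$\frac{\pi(s\preceq x)}{\nu(s\preceq x)}=\frac{B-m}B\ge\frac12.$$
The prompt can forbid only one site, which lowers this ratio by a factor of at most two. The reward equals $\lambda$ on the support of $\nu$ and $1$ on the support of $\pi$. Lemma 4 applies with $\Lambda=\lambda/4$. ∎
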